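# Identifying Fine-Grained Causal Dynamics without a Uniform Gap: Thresholds and Sharp Rates for Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal dynamics model can adapt its graph to the context by quantizing the state-action space and maximizing a sparsity-regularized likelihood. Hwang et al. (2024) proved that this score identifies the contexts. They assume local faithfulness, finitely many canonical contexts with distinct graphs, and a likelihood gap that is uniform over all quantizations. We show that, for unrestricted predictors, no system with two or more contexts and finite mutual information meets these hypotheses. We then prove an identifiability theorem that needs none of them. If the state-action distribution has a density with respect to a product measure, canonical contexts always exist. As the regularization $\lambda$ tends to zero, the score recovers their graphs if and only if the number of codes $K$ is at least the number of contexts. In regular systems with spare codes, the error has exact order $\min\{1,K\sqrt\lambda\}$, and a cube-root modification of the score removes it. Finally, we determine the minimax rates of recovery from $n$ transitions, both for finite model classes and for piecewise smooth dynamics.

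## 1 Introduction

Model-based reinforcement learning depends on a dynamics model that remains accurate in unfamiliar states. Causal dynamics models pursue this by predicting each state variable from its parents only (Wang et al., 2022). Which variables are parents, however, often depends on the situation. A cup follows a robot's hand while it is grasped and ignores the hand otherwise.

Hwang et al. (2024) learn such structure by dividing the state-action space into $K$ cells, attaching a graph to each cell, and charging $\lambda$ per edge. Their main result (Theorem 2 of that paper) concerns a system with $H\le K$ canonical contexts. It states that, for small $\lambda$, each context is a union of cells of any score maximizer. The proof assumes that omitting a true edge costs a fixed amount of likelihood on *every* possible cell.

The difficulty is that a cell carries information of its own. If it is a thin slab on which a parent is nearly constant, the model can drop that parent at almost no cost. Score maximization therefore favors the very cells that the assumption rules out.

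In this work, we bound how much probability such cells can hold. Our contributions are the following.

- **Identifiability for arbitrary mechanisms.** Under a density condition on the inputs alone, canonical contexts exist and their graphs are unique (Thm. 1). We find the limiting error of score maximization for every $K$, and show that it vanishes exactly when $K\ge H$ (Thm. 2).
- **Sharp dependence on $K$ and $\lambda$.** In every regular system with an edge and $K>H$, the error has order $\min\{1,K\sqrt\lambda\}$ (Thm. 3). Taking the cube root of the likelihood loss gives exact identification, and no larger exponent does (Thm. 4).
- **Optimal sample complexity.** Over a class of $2^V$ models, the empirical score attains the minimax rate $(K^2V/n)^{1/3}$ (Thm. 5). For piecewise $\beta$-smooth dynamics with $d$ inputs, the minimax rate is $n^{-\beta/(3\beta+d-1)}$ (Thm. 6).

## 2 Preliminaries

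### 2.1 Background

**Factored dynamics.** Let $X=(X_1,\dots,X_d)$ collect the state and action variables, with law $P$ on $\mathcal X=\prod_i\mathcal X_i$. Let $Y=(Y_1,\dots,Y_N)$ be the next state. All spaces are standard Borel, and all sets and maps are measurable. The transition density is $p(y\mid x)=\prod_jp_j(y_j\mid x)$ with respect to fixed σ-finite measures.

We regard $f_j(x)=p_j(\cdot\mid x)$ as a point of the space $\mathcal Q_j$ of densities. This space is Polish under the Hellinger distance $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$, which satisfies $h^2\le\mathrm{KL}$.

**Local independence.** A *graph* is a set of edges $G\subseteq[d]\times[N]$, and $Pa^G(j)=\{i:(i,j)\in G\}$. A set $T\subseteq[d]$ *suffices for $j$ on* $F\subseteq\mathcal X$ if there is a map $g$ with $f_j(x)=g(x_T)$ for $P$-almost every $x\in F$. A graph is *valid on* $F$ if $Pa^G(j)$ suffices for $j$ on $F$ for every $j$. The causal reading of these graphs relies on causal sufficiency, but our proofs use only the law of $(X,Y)$.

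**Assumptions and notations.** We write $L=dN$ for the number of possible edges and $x_{-i}$ for $x$ with coordinate $i$ removed. There is one standing assumption.

**Assumption 1.** $P$ is absolutely continuous with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_d$ of probability measures.

This covers discrete inputs, continuous inputs with a joint density, and combinations of the two. The density may vanish.

### 2.2 Related Work

**Context-dependent causal graphs.** Context-specific independence goes back to Boutilier et al. (1996). Hwang et al. (2023) introduced canonical contexts for continuous variables. They proved an intersection property on convex sets and a uniqueness theorem for given canonical decompositions with open cells. Our Thm. 1 adds existence and needs no geometric condition.

The score we study is that of Hwang et al. (2024), whose analysis builds on Brouillard et al. (2020). Zhao et al. (2025) identify contexts under the assumption that a graph learned from pooled contexts is the union of their graphs. Rabel and Runge (2025) take a constraint-based approach, and Baumgartner et al. (2026) use local graphs to disentangle system parameters. We are not aware of an earlier guarantee for the quantized score without the uniform gap, or of rates for it.

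**Leakage through selection.** In instance-wise feature selection, a mask can encode the features that it hides (Jethani et al., 2021; Oosterhuis et al., 2024). The same effect drives our results, which quantify it for $K$ codes.

**Estimation of regions.** Related statistical problems include local variable selection (Miller and Hall, 2010) and estimating a convex region on which a regression function is flat (Mallik et al., 2013). Our smooth classes use boundary fragments (Korostelev and Tsybakov, 1993), and the exponent in Thm. 6 is familiar from level-set estimation (Tsybakov, 1997). In our problem the regions, their graphs and their mechanisms are all unknown.

## 3 Identifiability of Fine-Grained Causal Dynamics

We first construct the object to be identified (Sec. 3.1) and examine the uniform gap (Sec. 3.2). We then give the main theorem (Sec. 3.3) and its sharp form (Sec. 3.4). Proofs are in Appendices A and B.

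### 3.1 Canonical Contexts

**Definition 1.** A set $D$ with $P(D)>0$ is *canonical*, with graph $G_D$, if

- $G_D$ is valid on $D$, and
- every graph valid on a positive-probability subset of $D$ contains $G_D$.

A *canonical decomposition* is a finite or countable partition of $\mathcal X$, up to a null set, into canonical sets.

Under the local faithfulness assumption of Hwang et al. (2024), this is their notion of a canonical context, with null sets ignored. We allow different contexts to share a graph.

**Theorem 1 (Existence of canonical contexts).** *Every system satisfying Assumption 1 has a canonical decomposition $\{D_m\}$. The map $G^\star$ that equals $G_{D_m}$ on $D_m$ is the same, almost everywhere, for all canonical decompositions.*

Let $H\in\mathbb N\cup\{\infty\}$ be the least size of a canonical decomposition. Definition 1 gives a fact that we use repeatedly:

$$G\text{ is valid on }F\quad\Longrightarrow\quad G^\star(x)\subseteq G\ \text{ for almost every }x\in F. \tag{1}$$

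### 3.2 The Score and the Uniform Gap

A *model $M$ with $K$ codes* consists of a partition $E_1,\dots,E_K$ of $\mathcal X$, graphs $G_1,\dots,G_K$, and predictors $g_{z,j}(x)\in\mathcal Q_j$. Cells may be empty, and $g_{z,j}$ depends only on the coordinates in $Pa^{G_z}(j)$. Predictors are otherwise unrestricted.

Let $z(x)$ be the code of $x$ and put $G_M(x)=G_{z(x)}$. Define

$$\Delta(M)=\mathbb E\sum_j\mathrm{KL}\big(f_j(X)\,\|\,g_{z(X),j}(X)\big),\qquad R_\lambda(M)=\Delta(M)+\lambda\,\mathbb E|G_M(X)|.$$

The score of Hwang et al. (2024) is $\mathbb E\log p(Y\mid X)-R_\lambda(M)$, maximized over the predictors. Accordingly, $M$ is a *$\xi$-maximizer* if $R_\lambda(M)$ is within $\xi\ge0$ of its infimum over models with $K$ codes. We call $M$ *exact* if $\Delta(M)=0$. We measure error by the expected structural Hamming distance,

$$\operatorname{err}(M)=\mathbb E\,|G_M(X)\,\triangle\,G^\star(X)|.$$

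Assumption 5 of Hwang et al. (2024) is a *uniform gap*. It requires a constant $\eta>0$ with the following property. On every cell of every partition into $K$ cells of positive probability, each graph with fewer edges than the cell's local graph has conditional expected KL loss at least $\eta$.

**Proposition 1.** *Suppose that $K\ge2$, the mutual information $I(X;Y)$ is finite, and some canonical context has a nonempty graph. Then the uniform gap fails.*

If two contexts have distinct graphs, one of those graphs is nonempty. So, for unrestricted predictors, the earlier context theorem covers no system with $H\ge2$ and $I(X;Y)<\infty$. The result of Hwang et al. (2024) for a fixed partition does not use the gap and is unaffected.

### 3.3 Identifiability of Contexts

In place of a gap, we use the *leakage modulus*

$$\omega(t)=\sum_{i,j}\ \sup_g\ P\big((i,j)\in G^\star(X),\ \ h(f_j(X),g(X_{-i}))\le t\big).$$

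Each term is the largest probability with which a single predictor can omit a true edge and still be accurate to within $t$. We also define

$$a_K=\inf\{\operatorname{err}(M): M\text{ is exact and has }K\text{ codes}\}.$$

By (1), an exact model has $\operatorname{err}(M)=\mathbb E|G_M|-\mathbb E|G^\star|$. Thus $a_K$ is the expected number of surplus edges forced by having only $K$ codes.

**Theorem 2 (Identifiability of contexts).** *Under Assumption 1, the following hold.*

*(i) We have $\omega(t)\to0$ as $t\to0$. For all $K\ge1$ and $\lambda>0$, every $\xi$-maximizer satisfies*
$$\operatorname{err}(M)\le a_K+2K\,\omega\big(\sqrt{2d\lambda}\big)+\xi/\lambda .$$

*(ii) Fix $K$. If $\lambda_n\to0$ and $M_n$ is an $o(\lambda_n)$-maximizer at $\lambda_n$, then*
$$\operatorname{err}(M_n)\to a_K\qquad\text{and}\qquad\mathbb E|G_{M_n}|\to\mathbb E|G^\star|+a_K.$$

*(iii) The infimum $a_K$ is attained, and $a_K=0$ if and only if $K\ge H$. Moreover, $a_K\to0$ as $K\to\infty$, even when $H=\infty$.*

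Thus $K\ge H$ is necessary and sufficient for identification with a fixed codebook. With infinitely many contexts, it is enough that $K\to\infty$ while $K\omega(\sqrt{2d\lambda})\to0$ and $\xi/\lambda\to0$. In the setting of the earlier theorem we obtain the following, for which even Assumption 1 is unnecessary.

**Corollary 1.** *Let $D_1,\dots,D_H$ be a canonical decomposition with distinct graphs, and let $K\ge H$. For a $\xi$-maximizer, put $I_m=\{z:G_z=G_{D_m}\}$. Then*
$$\sum_{m}P\Big(D_m\,\triangle\bigcup_{z\in I_m}E_z\Big)\le4K\,\omega\big(\sqrt{2d\lambda}\big)+2\xi/\lambda,$$
*and the first term on the right tends to zero with $\lambda$.*

### 3.4 Sharp Rates and Discussions

**Definition 2.** A system is *regular* if $H<\infty$ and there are a canonical decomposition $D_1,\dots,D_H$, exact predictors $g_{m,j}$ for its graphs, and $\kappa\in(0,1]$ such that, whenever $(i,j)\in G_{D_m}$:

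- $\mathcal X_i=[0,1]$, and $X_i$ has conditional density at most $1/\kappa$ given $X_{-i}$;
- for all $x,x'\in\mathcal X$ that differ only in coordinate $i$,
$$h\big(g_{m,j}(x),g_{m,j}(x')\big)\ge\kappa|x_i-x_i'|,\qquad \mathrm{KL}\big(g_{m,j}(x)\,\|\,g_{m,j}(x')\big)\le\kappa^{-2}|x_i-x_i'|^2.$$

The contexts may have any shape, and the variables that select them may be discrete.

A simple example is the *switch*. Let $X_1,X_2$ be uniform on $[0,1]$ and $X_3$ uniform on $\{1,2\}$, all independent. On $D_m=\{x_3=m\}$, let $Y$ be Bernoulli with mean $1/4+X_m/2$. Here $H=2$ and $G_{D_m}=\{(m,1)\}$. For a model of the switch, define

$$\operatorname{mix}(M)=\sum_z\min\{P(E_z\cap D_1),\,P(E_z\cap D_2)\}.$$

Both contexts are almost surely unions of cells exactly when $\operatorname{mix}(M)=0$.

**Theorem 3 (Sharp rate).**

*(i) For every regular system with $\mathbb E|G^\star|>0$, there are $c,C>0$ such that $\omega(t)\le Ct$ and, for all $K>H$ and $0<\lambda\le1$, every $\xi$-maximizer satisfies*
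$$c\min\{1,K\sqrt\lambda\}-\xi/\lambda\ \le\ \operatorname{err}(M)\ \le\ C\min\{1,K\sqrt\lambda\}+\xi/\lambda .$$

*(ii) There is $c_0>0$ such that the following holds for the switch. If $K\ge3$, $0<K\sqrt\lambda\le c_0$ and $\xi\le K\lambda^{3/2}/10$, then every $\xi$-maximizer has $\operatorname{mix}(M)\ge K\sqrt\lambda/8$.*

Part (ii) shows that Corollary 1 has the right order. Without the gap, exact recovery by this score fails at every small positive $\lambda$. It can be restored by changing the score.

**Theorem 4 (Exact identification).** *Suppose that $\omega(t)\le ct$ for all $t>0$, that $K\ge H$, and that $0<\lambda<\frac14(c^2K^2d)^{-1/3}$. Then the minimizers of*
$$\Delta(M)^{1/3}+\lambda\,\mathbb E|G_M|$$
*are precisely the exact models with $G_M=G^\star$ almost everywhere.*

*The exponent is optimal. In a regular system with $\mathbb E|G^\star|>0$ and $K>H$, if $1/3$ is replaced by any $r>1/3$, then no model with zero error is a minimizer for any $\lambda>0$.*

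When the graphs are distinct, the first part gives the full conclusion of the earlier theorem: each context is almost surely a union of cells. The quantity $\Delta(M)$ is the log-likelihood lost relative to the best dense model, so the criterion uses no knowledge of the contexts. Deriving a fractional exact penalty from an error bound is a standard idea in optimization (Luo et al., 1996).

**Discussion on spare codes.** Under the uniform gap, the choice of $K\ge H$ has no effect on identification. Thm. 3 shows that in regular systems the error grows linearly in $K$ until it saturates. For $K>H$ and $\xi=o(\lambda)$, the error tends to zero if and only if $K^2\lambda\to0$.

**Discussion on restricted predictors.** The upper bounds come from an inequality that holds for every model (Lemma 3). For $K\ge H$, they therefore apply to maximization over any class, such as a neural network family, that contains an exact model with zero error.

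## 4 Finite-Sample Analysis

We now ask how accurately $G^\star$ can be learned from data. Proofs are in Appendix C.

### 4.1 Setup

We observe independent transitions $(X^s,Y^s)$, $s=1,\dots,n$. An estimator returns a graph-valued map $\hat G$, with error $\operatorname{err}(\hat G)=\int|\hat G\triangle G^\star|\,dP$.

**Finite classes.** Let $\mathcal M$ be a class of at most $2^V$ models with $K$ codes, where $V\ge1$. Write $p_M$ for the transition density of $M$. Let $\hat M\in\mathcal M$ maximize the empirical score
$$\sum_{s=1}^n\big[\log p_M(Y^s\mid X^s)-\lambda|G_M(X^s)|\big].$$

**Piecewise smooth dynamics.** Fix $d\ge2$, $N\ge1$, $\beta\ge1$, $b\ge2$ and an integer $J\ge2$. A $C^{\lfloor\beta\rfloor}$ function $u$ on a Euclidean space is *$b$-smooth* if $|u(0)|\le b$ and its partial derivatives of orders $1,\dots,\lfloor\beta\rfloor$ are bounded by $b$. For noninteger $\beta$, those of the highest order must also be $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $b$. A *$b$-fragment* is a set $\{x:x_i>u(x_{-i})\}$ with $u$ $b$-smooth.

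The class $\mathcal P_\beta$ consists of the systems with these properties:

- $X$ has a density at most $b$ on $[0,1]^d$, and $Y\mid X\sim\mathcal N(\theta(X),I_N)$.
- The cube is partitioned into at most $J$ pieces $D_m$, each a Boolean combination of at most $J$ $b$-fragments.
- On $D_m$, the mean $\theta_j$ equals a $b$-smooth function $\theta_{m,j}:\mathbb R^d\to\mathbb R$.
- Each $\partial_i\theta_{m,j}$ either vanishes identically or has modulus at least $1/b$ everywhere.

The mean may or may not jump between pieces.

### 4.2 Results

**Theorem 5 (Optimality of the empirical score).**

*(i) For $0<\lambda\le1/L$,*
$$\mathbb E\operatorname{err}(\hat M)\le2\min_{M\in\mathcal M}\Big[\operatorname{err}(M)+\frac{\Delta(M)}\lambda\Big]+4K\,\omega\big(\sqrt{2d\lambda}\big)+\frac{4V}{n\lambda}.$$
*In particular, suppose that $\omega(t)\le ct$ and that $\mathcal M$ contains an exact model with zero error. If $\lambda=(V/(Kn))^{2/3}\le1/L$, then*
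$$\mathbb E\operatorname{err}(\hat M)\le4\big(1+c\sqrt{2d}\big)\,(K^2V/n)^{1/3}.$$

*(ii) Let $K\ge2$, $n\ge1$, and let $V$ be a positive multiple of $K-1$. There are $2^V$ systems with $d=2$, $N=1$, $H\le K$ and $\omega(t)\le6t$ such that every estimator has, on at least one of them, expected error at least*
$$\tfrac14\min\big\{1,\ ((K-1)^2V/n)^{1/3}\big\}.$$

The rate is therefore optimal jointly in the number of codes, the size of the class and the sample size.

**Theorem 6 (Nonparametric minimax rate).** *With constants depending only on $(d,N,\beta,b,J)$,*
$$\inf_{\hat G}\ \sup_{\mathcal P_\beta}\ \mathbb E\operatorname{err}(\hat G)\ \asymp\ n^{-\beta/(3\beta+d-1)}.$$

The exponent involves $d-1$ although the mechanisms have $d$ arguments. The reason is that two mechanisms with different parents can agree only along a hypersurface. To tell them apart, it is enough to test on each side of it.

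## 5 Discussions and Future Works

**Discrete inputs.** If $P$ is purely atomic, every atom is canonical and $G^\star$ is empty. This is a property of the notion of canonical context itself. In that case, Thm. 2(ii) says that the score reaches the sparsity of the best exact model with $K$ codes.

**Computation and sampling.** Our results concern global or nearly global optimization and independent transitions. They do not show that gradient training of a vector quantizer finds such a solution.

**The score on smooth classes.** The upper bound in Thm. 6 uses a minimum-distance estimator. Whether the empirical score attains the same rate remains open.

## 6 Conclusion

Score maximization over quantizations identifies fine-grained causal structure without a uniform gap, local faithfulness, or assumed canonical contexts. Its error is governed by the information that the codes leak about omitted parents. Bounding this leakage gives the exact threshold in $K$, the sharp dependence on $\lambda$, and optimal rates of estimation.

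## A Appendix for Canonical Contexts

### A.1 Proof of Theorem 1

**Lemma 1 (Local intersection).** *Under Assumption 1, suppose that $T$ and $T'$ both suffice for $j$ on $F$, with $P(F)>0$. Then $T\cap T'$ suffices for $j$ on some $F'\subseteq F$ with $P(F')>0$.*

*Proof.* Remove a $P$-null set so that $dP/d\mu>0$ and $f_j(x)=g(x_T)=g'(x_{T'})$ everywhere on $F$. Write $x=(u,v,w)$, where $u=x_{T\cap T'}$, $v=x_{T\setminus T'}$ and $w=x_{[d]\setminus T}$.

Draw $(u,v,w)$ from $\mu$, together with an independent copy $v'$ of $v$. Conditioning on $(u,w)$ and applying Jensen's inequality gives
$$\Pr\big[(u,v,w)\in F,\ (u,v',w)\in F\big]\ge\mu(F)^2>0.$$
By Fubini's theorem, there is a fixed $v'$ for which $F'=\{(u,v,w)\in F:(u,v',w)\in F\}$ has positive $\mu$-measure, and hence positive probability. The points $(u,v,w)$ and $(u,v',w)$ agree on $T'$. So on $F'$,
$$f_j(u,v,w)=f_j(u,v',w)=g(u,v'),$$
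which depends on $u$ alone. ∎

*Proof of Theorem 1.* Let $P(E)>0$. Consider the pairs $(F,G)$ with $F\subseteq E$, $P(F)>0$ and $G$ valid on $F$. Such pairs exist because the complete graph is valid everywhere. Choose one with $|G|$ least.

Suppose that $G'$ is valid on a positive-probability subset of $F$, and that $Pa^G(j)\not\subseteq Pa^{G'}(j)$ for some $j$. By Lemma 1, replacing $Pa^G(j)$ by $Pa^G(j)\cap Pa^{G'}(j)$ gives a smaller graph that is valid on a positive-probability subset of $E$. This contradicts the choice of $G$. Hence $F$ is canonical.

Now take a maximal family of disjoint canonical sets. It is countable because its members have positive probability. By the previous paragraph, the complement of its union is null.

For uniqueness, if two canonical sets overlap with positive probability, each of their graphs contains the other by Definition 1. ∎

### A.2 Proof of Proposition 1

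Let $D$ be canonical with $G_D\ne\emptyset$. The empty graph is valid on a single point, so $P$ has no atom in $D$. Choose $D'\subset D$ with $P(D')=P(D)/2$.

Take increasing finite partitions $\Pi_k$ that refine $\{D',\mathcal X\setminus D'\}$ and generate the Borel σ-field. Mutual information is continuous along such partitions (Gray, 2011), that is, $I(\Pi_k(X);Y_j)\to I(X;Y_j)$. The limit is finite, so the chain rule gives
$$\sum_{F\in\Pi_k}P(F)\sum_jI(X;Y_j\mid X\in F)\to0.$$
Hence there are cells $F_k\subseteq D'$ of positive probability with $\sum_jI(X;Y_j\mid X\in F_k)\to0$.

This sum is the conditional expected KL loss on $F_k$ of the empty graph, when $Y_j$ is predicted by its law given $X\in F_k$. The local graph of $F_k$ is $G_D\neq\emptyset$. Finally, the complement of $F_k$ contains the atomless set $D\setminus D'$, so it can be divided into $K-1$ cells of positive probability. ∎

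## B Appendix for Identifiability

### B.1 Leakage Bounds

This subsection uses only the existence of a canonical decomposition.

**Lemma 2.** *$\omega(t)\to0$ as $t\to0$.*

*Proof.* Fix $(i,j)$. Let $X'$ be a conditionally independent copy of $X$ given $X_{-i}$. It can be written as $X'=\psi(X_{-i},U)$, with $U$ uniform and independent of $X$. For any $g$, let $A$ be the event in the $(i,j)$ term of $\omega(t)$. By Jensen's inequality and the triangle inequality,
$$P(A)^2\le\Pr(X\in A,\ X'\in A)\le\Pr\big((i,j)\in G^\star(X),\ h(f_j(X),f_j(X'))\le2t\big).$$
The right side does not depend on $g$. As $t\to0$, it decreases to $\Pr((i,j)\in G^\star(X),\ f_j(X)=f_j(X'))$.

If this limit were positive, then for some fixed $u$ the set
$$\{x:(i,j)\in G^\star(x),\ f_j(x)=f_j(\psi(x_{-i},u))\}$$
would have positive probability. The complete graph without $(i,j)$ is valid on this set, which contradicts (1). ∎

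For a model $M$ and $t>0$, define
$$h_j(x)=h\big(f_j(x),g_{z(x),j}(x)\big),\qquad\rho^2=\sum_jh_j^2,\qquad\varepsilon=|G_M\triangle G^\star|.$$
Let $\ell(x)$ count the edges $(i,j)\in G^\star(x)\setminus G_M(x)$ with $h_j(x)\le t$. Then $0\le\ell\le\varepsilon\le L$ and $\mathbb E\rho^2\le\Delta(M)$. Also,
$$\varepsilon=|G_M|-|G^\star|+2|G^\star\setminus G_M|. \tag{2}$$

**Lemma 3.** *Every model with $K$ codes satisfies $\mathbb E\ell\le K\omega(t)$ and*
$$\mathbb E|G^\star\setminus G_M|\le K\omega(t)+d\,\Delta(M)/t^2. \tag{3}$$
*For $t=\sqrt{2d\lambda}$, it satisfies the pointwise inequality*
$$\rho^2+\lambda(|G_M|-|G^\star|)\ge\lambda(\varepsilon-2\ell), \tag{4}$$
*and consequently*
$$\operatorname{err}(M)\le R_\lambda(M)/\lambda-\mathbb E|G^\star|+2K\omega\big(\sqrt{2d\lambda}\big). \tag{5}$$

*Proof.* If $(i,j)\notin G_z$, then $g_{z,j}$ is a function of $x_{-i}$. So each cell contributes at most $\omega(t)$ to $\mathbb E\ell$.

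At most $\rho^2/t^2$ outputs have $h_j>t$, and each has at most $d$ parents. Therefore $|G^\star\setminus G_M|\le\ell+d\rho^2/t^2$. Taking expectations gives (3), and substituting into (2) gives (4). Taking expectations in (4) gives (5). ∎

### B.2 From Nearly Exact Models to Exact Models

A sequence of predictors can oscillate and have no pointwise limit. We take a limit through exchangeable arrays, in the spirit of Austin and Tao (2010). We then fix the extra randomness, as is done in existence proofs for team decision problems (Gupta et al., 2014).

We use the **Aldous–Hoover theorem** (Kallenberg, 2005, Cor. 7.23). Let $(W_{\mathbf k})_{\mathbf k\in\mathbb N^d}$ take values in a standard Borel space, with a law invariant under separate permutations of the $d$ indices. Then it has the same law as the array $\big(F((\zeta_{S,\mathbf k_S})_{S\subseteq[d]})\big)_{\mathbf k}$, for some measurable $F$ and independent uniform variables $\zeta_{S,\mathbf k_S}$.

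**Lemma 4.** *Let $X\sim\mu=\bigotimes_i\mu_i$ on $[0,1]^d$, let $\mathsf Q$ be a compact metric space, and fix $T_1,\dots,T_r\subseteq[d]$. Let $\gamma^n(x)=(\gamma^n_l(x_{T_l}))_{l\le r}$ take values in $\mathsf Q^r$. Then, along a subsequence, $(X,\gamma^n(X))$ converges in law to $(X,\gamma(X,U))$. Here $U$ is a random vector independent of $X$, and $\gamma(x,u)=(\gamma_l(x_{T_l},u))_{l\le r}$ is measurable.*

*Proof.* Draw independent $X_i^{(k)}\sim\mu_i$ for $i\le d$ and $k\in\mathbb N$, and put $X^{\mathbf k}=(X_i^{(k_i)})_i$. The arrays $W^n_{\mathbf k}=(X^{\mathbf k},\gamma^n(X^{\mathbf k}))$ take values in a compact metrizable space, so a subsequence converges in law. The limit is invariant under separate permutations. Represent it as above, and write $\zeta_S$ for the uniform variables at $\mathbf k=(1,\dots,1)$.

Each component has a *scope* $T$, which is $\{i\}$ for the $i$-th input and $T_l$ for the $l$-th function. A component is unchanged when $\mathbf k$ is changed outside its scope. This is a closed condition, so it holds almost surely in the limit.

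Compare $(1,\dots,1)$ with the index that equals $1$ on $T$ and $2$ elsewhere. The two values of the component are equal. They are also conditionally independent and identically distributed given $(\zeta_S)_{S\subseteq T}$. Hence the component is almost surely a function of $(\zeta_S)_{S\subseteq T}$.

In particular, $X_i^{(k)}=\chi_i(\zeta_\emptyset,\zeta_{\{i\},k})$ for some $\chi_i$. This sequence in $k$ is i.i.d. given $\zeta_\emptyset$, and it is unconditionally i.i.d. with law $\mu_i$. By the law of large numbers, its conditional law is almost surely $\mu_i$. Moreover, the pairs $(X_i^{(1)},\zeta_{\{i\}})$, $i\le d$, are independent given $\zeta_\emptyset$.

We can therefore reproduce the joint law of the inputs and $(\zeta_S)_S$ as follows. Draw $X\sim\mu$. Independently, draw a vector $U$ of uniform variables, consisting of $\zeta_S$ for $|S|\neq1$ and $u_1,\dots,u_d$. Set $\zeta_{\{i\}}=\psi_i(\zeta_\emptyset,X_i,u_i)$, where $\psi_i$ samples from the conditional law of $\zeta_{\{i\}}$ given $(\zeta_\emptyset,X_i)$. A component with scope $T$ is then a function of $(X_T,U)$. ∎

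**Lemma 5.** *Under Assumption 1, let $M_n$ be models with $K$ codes and $\Delta(M_n)\to0$. Then some exact model $M$ with $K$ codes has $\operatorname{err}(M)\le\liminf_n\operatorname{err}(M_n)$.*

*Proof.* Pass to a subsequence along which $\operatorname{err}(M_n)$ tends to the lower limit $a$ and the graphs $G_1,\dots,G_K$ are constant. Identify each $\mathcal X_i$ with a Borel subset of $[0,1]$.

Give $\mathsf Q=[0,2]^{\mathbb N}$ the metric $\delta(v,v')=\sum_{k\ge1}2^{-k}|v_k-v_k'|$. Embed $\mathcal Q_j$ in $\mathsf Q$ by $q\mapsto(h(q,q_k))_k$, where $(q_k)$ is dense in $\mathcal Q_j$. This map is injective and 1-Lipschitz. Since $\mathcal Q_j$ is Polish, the image is Borel and the inverse is measurable. Apply Lemma 4 to the predictors $\gamma^n=(g^n_{z,j})_{z,j}$.

For $\tau>0$ and $v\in\mathsf Q^{KN}$, put
$$\Phi_\tau(x,v)=\min_z\Big\{|G_z\triangle G^\star(x)|+\tau\sum_j\delta(f_j(x),v_{z,j})\Big\}.$$
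Choosing the code used by $M_n$ gives
$$\mathbb E_P\,\Phi_\tau(X,\gamma^n(X))\le\operatorname{err}(M_n)+\tau\sqrt{N\Delta(M_n)}\to a.$$

The map $x\mapsto\frac{dP}{d\mu}(x)\Phi_\tau(x,\cdot)$ lies in $L^1(\mu;C(\mathsf Q^{KN}))$, where continuous maps are dense. All the laws in Lemma 4 have first marginal $\mu$. Replacing this map by a continuous approximation therefore changes the integrals by an amount that is small uniformly in $n$. So we may pass to the limit and obtain $\mathbb E\Phi_\tau(X,\gamma(X,U))\le a$, with $X\sim P$ independent of $U$.

As $\tau\to\infty$, $\Phi_\tau$ increases to
$$\Phi_\infty(x,v)=\min\{|G_z\triangle G^\star(x)|:\ v_{z,j}=f_j(x)\text{ for all }j\},$$
where $\min\emptyset=\infty$. By monotone convergence and Fubini's theorem, some fixed $u$ satisfies $\mathbb E_P\Phi_\infty(X,\gamma(X,u))\le a$.

Use $\gamma_{z,j}(\cdot,u)$ as the predictors, replacing any value outside $\mathcal Q_j$ by a fixed density. Assign each $x$ to the first code that attains the minimum, which exists almost everywhere. The resulting model is exact and has error at most $a$. ∎

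### B.3 Proof of Theorem 2 and Corollary 1

(i) The first claim is Lemma 2. Comparison with exact models shows that a $\xi$-maximizer has $R_\lambda(M)\le\lambda(\mathbb E|G^\star|+a_K)+\xi$. Substitute this into (5).

(ii) Part (i) gives $\limsup\operatorname{err}(M_n)\le a_K$. Comparison with the exact dense model gives $\Delta(M_n)\le L\lambda_n+o(\lambda_n)\to0$. Lemma 5 then gives $\liminf\operatorname{err}(M_n)\ge a_K$. Letting $n\to\infty$ and then $t\to0$ in (3) shows that $\mathbb E|G^\star\setminus G_{M_n}|\to0$. The second limit now follows from (2).

(iii) Attainment follows by applying Lemma 5 to a minimizing sequence of exact models. If $K\ge H$, a canonical decomposition gives $a_K=0$. Conversely, if $a_K=0$, some exact model has $G_M=G^\star$ almost everywhere. By (1), its cells of positive probability are canonical, so $H\le K$.

For the last claim, give the first $K-1$ sets of a canonical decomposition their own codes, and use the complete graph elsewhere. This shows that $a_K\le L\sum_{m\ge K}P(D_m)\to0$.

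For Corollary 1, the left side is at most $2P(G_M\ne G^\star)\le2\operatorname{err}(M)$. Apply (i) with $a_K=0$. The proof of (i) used only Appendix B.1. ∎

### B.4 Proof of Theorem 3

**Lemma 6 (Slabs).** *In a regular system, let $(i,j)\in G_{D_m}$, and let $k,B$ be integers with $1\le k\le\min\{B,K-H\}$. There are a model $M'$ with $K$ codes and a number $a$ such that*
$$P(D_m)\frac kB\le a\le\frac k{\kappa B},\qquad\mathbb E|G_{M'}|=\mathbb E|G^\star|-a,\qquad\Delta(M')\le\frac a{(\kappa B)^2}.$$

*Proof.* Start from the exact model of Definition 2. Divide $[0,1]$ into $B$ equal intervals $I$. Select the $k$ slabs $D_m\cap\{x_i\in I\}$ of largest probability, and let $a$ be their total probability. Give each selected slab a new code, in which the edge $(i,j)$ is deleted and the argument $x_i$ of $g_{m,j}$ is frozen at the midpoint of $I$. The bounds follow from Definition 2. ∎

*Proof of (i).* Fix $m$, an edge $(i,j)\in G_{D_m}$, a predictor $g$, and $x_{-i}$. The values of $x_i$ with $h(g_{m,j}(x),g(x_{-i}))\le t$ form a set of diameter at most $2t/\kappa$. Hence $\omega(t)\le2LHt/\kappa^2$. The upper bound follows from Thm. 2(i) and $\operatorname{err}\le L$.

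For the lower bound, apply Lemma 6 with
$$B=\big\lceil\sqrt2/(\kappa\sqrt\lambda)\big\rceil\le3/(\kappa\sqrt\lambda),\qquad k=\min\{B,K-H\}.$$
Then $R_\lambda(M')\le\lambda(\mathbb E|G^\star|-a/2)$. A $\xi$-maximizer $M$ has $\lambda\mathbb E|G_M|\le R_\lambda(M')+\xi$, so
$$\operatorname{err}(M)\ge\mathbb E|G^\star|-\mathbb E|G_M|\ge a/2-\xi/\lambda.$$
Since $K-H\ge K/(H+1)$, we have $a\ge P(D_m)\min\{1,\ \kappa K\sqrt\lambda/(3H+3)\}$. ∎

*Proof of (ii).* Let $\theta$ be the Bernoulli mean. Given either context, $\theta$ is uniform on $[1/4,3/4]$. For Bernoulli laws,
$$2(\theta-q)^2\le\mathrm{KL}(\theta\,\|\,q)\le\tfrac83(\theta-q)^2.$$
The left inequality is Pinsker's and holds for all $q$. The right one holds for $\theta,q\in[1/4,3/4]$, where the second derivative in $\theta$ is at most $16/3$. Since also $h\ge|\theta-q|$, the switch is regular with $\kappa=1/2$.

We have $\mathbb E|G^\star|=1$. Call $\lambda-R_\lambda(M)$ the *gain* of $M$, and put
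$$\Psi(\alpha)=\int_{\mathbb R}(\lambda-\alpha u^2)_+\,du=\tfrac43\lambda^{3/2}\alpha^{-1/2}.$$

*A model with large gain.* For small $c_0$, the interval $[1/4,3/4]$ contains $K-2$ disjoint intervals $I$ of half-length $\sqrt{3\lambda/8}$. Give each event $\{\theta\in I\}$ a code with the empty graph that predicts the midpoint of $I$. Use the two true mechanisms elsewhere. The gain is at least
$$2(K-2)\Psi(8/3)=\sqrt3\,(K-2)\Psi(2).$$

*The gain of a $\xi$-maximizer.* For small $c_0$, part (i) gives $\operatorname{err}(M)<1/2$. Both true graphs must then occur among the codes, so at most $K-2$ codes have the empty graph. Codes with nonempty graphs contribute at most zero to the gain.

A code $z$ with the empty graph gains at most $\Psi(2)$ on each $D_m$, by Pinsker's inequality. It also gains at most $\lambda P(E_z\cap D_m)$ there. Use the second bound on the context where the cell has less mass, and the first bound on the other. The total gain is at most $(K-2)\Psi(2)+\lambda\operatorname{mix}(M)$.

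Comparing the two gains, and using $(\sqrt3-1)\Psi(2)\ge0.69\lambda^{3/2}$ and $K-2\ge K/3$, we get
$$\operatorname{mix}(M)\ge0.23K\sqrt\lambda-\xi/\lambda\ge K\sqrt\lambda/8.\qquad∎$$

### B.5 Proof of Theorem 4

We may assume that $\Delta=\Delta(M)$ is finite. In (3), take $t=(d\Delta/(cK))^{1/3}$, or let $t\to0$ if $\Delta=0$. With (2), this gives
$$\operatorname{err}(M)\le\mathbb E|G_M|-\mathbb E|G^\star|+4(c^2K^2d\,\Delta)^{1/3}.$$
Therefore
$$\Delta^{1/3}+\lambda\mathbb E|G_M|\ \ge\ \lambda\mathbb E|G^\star|+\lambda\operatorname{err}(M)+\big(1-4\lambda(c^2K^2d)^{1/3}\big)\Delta^{1/3}.$$
The last coefficient is positive. Exact models with zero error exist and attain the value $\lambda\mathbb E|G^\star|$, so they are precisely the minimizers.

Now let $r>1/3$. Every model with zero error has criterion at least $\lambda\mathbb E|G^\star|$. Lemma 6 with $k=1$ gives a model with criterion at most
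$$\lambda\mathbb E|G^\star|+(\kappa B)^{-3r}-\lambda P(D_m)/B,$$
which is smaller for large $B$. ∎

## C Appendix for Finite-Sample Analysis

### C.1 Proof of Theorem 5(i)

We combine (4) with the Hellinger affinity argument of Barron and Cover (1991). Write $\omega=\omega(\sqrt{2d\lambda})$ and
$$Z(M)=\log\frac{p_M(Y\mid X)}{p(Y\mid X)}-\lambda\big(|G_M(X)|-|G^\star(X)|\big).$$
Given $X$, the square root of the likelihood ratio has expectation $\prod_j(1-h_j^2/2)\le e^{-\rho^2/2}$. So (4) gives $\mathbb Ee^{Z(M)/2}\le\mathbb Ee^{-v}$, where $v=\lambda(\varepsilon-2\ell)/2$.

Since $|v|\le\lambda\varepsilon/2\le1/2$, we have
$$e^{-v}\le1-v+v^2\le1-\lambda\varepsilon/4+\lambda\ell.$$
By Lemma 3, it follows that $\mathbb Ee^{Z(M)/2}\le\exp\{-\lambda(\operatorname{err}(M)/4-K\omega)\}$.

Let $S(M)$ be the sum of $Z(M)$ over the sample. By independence,
$$\mathbb E\sum_{M\in\mathcal M}\exp\big\{S(M)/2+n\lambda(\operatorname{err}(M)/4-K\omega)\big\}\le2^V.$$
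Keeping only the term $\hat M$ and applying Jensen's inequality gives
$$\tfrac12\mathbb ES(\hat M)+n\lambda\big(\mathbb E\operatorname{err}(\hat M)/4-K\omega\big)\le V.$$
The model $\hat M$ maximizes $S$. So for each $M\in\mathcal M$ with $\Delta(M)<\infty$,
$$\mathbb ES(\hat M)\ge\mathbb ES(M)\ge-n\big(\Delta(M)+\lambda\operatorname{err}(M)\big).$$
Rearranging gives the first bound, which is trivial if no such $M$ exists. The second bound follows by substitution. ∎

### C.2 Lower Bounds in Theorems 5 and 6

Both bounds use Assouad's method (see Tsybakov, 2009).

**Lemma 7.** *Let $X$ be uniform on $[0,1]^d$. Let $A_1,\dots,A_V$ be disjoint sets of volume $a$, with $|x_1-c_v|\le w$ on $A_v$ for constants $c_v$. Consider systems $Y\mid X\sim\mathcal N(\theta^\sigma(X),I_N)$ indexed by $\sigma\in\{0,1\}^V$. On $A_v$, let $\theta_1^\sigma$ equal $x_1$ if $\sigma_v=0$ and $c_v$ if $\sigma_v=1$, and suppose that nothing else depends on $\sigma$. If $naw^2\le1$, every estimator has expected error at least $Va/4$ for some $\sigma$.*

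*Proof.* On $A_v$, the edge $(1,1)$ belongs to $G^\star$ exactly when $\sigma_v=0$. Flipping $\sigma_v$ changes the law of the sample by at most $naw^2/2\le1/2$ in KL divergence, and hence by at most $1/2$ in total variation.

Let $\phi_v\in[0,1]$ be the fraction of $A_v$ on which the estimator includes this edge. The error on $A_v$ is at least $a(1-\phi_v)$ under one system and at least $a\phi_v$ under the other. The two expectations sum to at least $a/2$. Average over $\sigma$ and sum over $v$. ∎

*Proof of Theorem 5(ii).* Write $V=(K-1)r$ and set $w=\min\{1/(K-1),(r/n)^{1/3}\}$. For $1\le k\le K-1$ and $1\le l\le r$, let
$$A_{k,l}=[(k-1)w,kw)\times[(l-1)/r,l/r),\qquad c_{k,l}=kw.$$
Let the mean be $x_1$ outside these sets. Then $a=w/r$, $naw^2\le1$, and $Va/4=(K-1)w/4$, which is the claimed bound.

In each system, the constant pieces with the same $k$ form one context, and the region with mean $x_1$ forms another. So $H\le K$. For unit-variance Gaussians whose means differ by $u\in[0,1]$, we have $h^2=2(1-e^{-u^2/8})\ge u^2/9$. The diameter argument of Appendix B.4 then gives $\omega(t)\le6t$. ∎

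*Lower bound in Theorem 6.* Let $k=\lceil n^{1/(3\beta+d-1)}\rceil$ and $w=k^{-\beta}$. Fix a nonzero smooth function $\varphi$ with $0\le\varphi\le1/4$ and compact support in $(0,1)^{d-1}$. Put
$$u_\sigma(x_{-1})=\tfrac12+w\sum_{v\in\{0,\dots,k-1\}^{d-1}}\sigma_v\,\varphi(kx_{-1}-v).$$
After scaling $\varphi$ by a small constant independent of $n$, every $u_\sigma$ is $b$-smooth.

Let $\theta_1^\sigma=x_1$ on $\{x_1>u_\sigma\}$ and $\theta_1^\sigma=1/2$ elsewhere, and let the other means be zero. These systems belong to $\mathcal P_\beta$. Lemma 7 applies with
$$A_v=\{1/2<x_1\le1/2+w\varphi(kx_{-1}-v)\},\qquad c_v=1/2.$$
Indeed, $a=wk^{-(d-1)}\int\varphi$, so $naw^2\le nk^{-(3\beta+d-1)}\le1$. The resulting bound is $w\int\varphi/4$, which has order $n^{-\beta/(3\beta+d-1)}$. ∎

### C.3 Upper Bound in Theorem 6

We use a minimum-distance construction in the style of Yatracos (1985). Let $w=n^{-\beta/(3\beta+d-1)}$, so that $w^{-(d-1)/\beta}=nw^3$. The constants $C$ and $b'$ depend only on the parameters of the class.

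On a piece $D_m$, the graph $G^\star$ is almost everywhere the pattern of nonzero derivatives $\partial_i\theta_{m,j}$. This pattern is valid on $D_m$. Conversely, a function that is strictly monotone in $x_i$ agrees with a function of $x_{-i}$ only on a null set.

**Step 1: separating sets.** Take two members $\theta,\tilde\theta$ of the class, with pieces $D_m$ and $\tilde D_k$. Suppose that the edge $(i,j)$ belongs to exactly one of the two graphs. Then $v=\theta_{m,j}-\tilde\theta_{k,j}$ satisfies $|\partial_iv|\ge1/b$, with constant sign. Its zero set is therefore a graph $x_i=u(x_{-i})$ over $\mathbb R^{d-1}$, and $|u(0)|\le2b^2$.

The implicit function theorem gives $\partial_lu=-\partial_lv/\partial_iv$. By induction, each derivative of $u$ of order $r\le\lfloor\beta\rfloor$ is a polynomial in $1/\partial_iv$ and the derivatives of $v$ of orders $1,\dots,r$, evaluated on the graph. Since $u$ is Lipschitz, the Hölder bounds also pass to $u$. Hence $u\pm w$ are $b'$-smooth for some $b'\ge b$.

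Define
$$A^+=D_m\cap\tilde D_k\cap\{x_i>u+w\},\qquad A^-=D_m\cap\tilde D_k\cap\{x_i\le u-w\}.$$
On each of these sets, $\theta_j-\tilde\theta_j$ has constant sign and modulus at least $w/b$. The rest of $D_m\cap\tilde D_k$ has probability at most $2bw$. Each of $A^\pm$ is a Boolean combination of at most $2J+1$ $b'$-fragments.

**Step 2: finitely many test sets.** The $b'$-smooth functions, restricted to $[0,1]^{d-1}$, have a $w$-net in the supremum norm whose logarithmic size is at most $Cw^{-(d-1)/\beta}$ (Kolmogorov and Tikhomirov, 1959).

Given a Boolean combination $A$ as in Step 1, replace each boundary function by a net element $u'$ within distance $w$, and delete the strips $|x_i-u'(x_{-i})|\le w$. Outside these strips, membership in each fragment is unchanged. The resulting set $A'$ satisfies
$$A'\subseteq A,\qquad P(A\setminus A')\le Cw.$$
All such sets form a fixed finite family $\mathcal A$ with $\log|\mathcal A|\le Cnw^3$. Since $nw^3$ is a positive power of $n$, we also have $\Lambda:=\log(2Nn|\mathcal A|)\le Cnw^3$.

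**Step 3: the estimator.** Fix a countable list of members of $\mathcal P_\beta$ whose means are dense in $L^1([0,1]^d;\mathbb R^N)$ among all means of the class. Let $n_A$ be the number of sample inputs in $A$. Choose the first member $\hat\theta$ of the list such that
$$\Big|\sum_{s:X^s\in A}\big(Y_j^s-\hat\theta_j(X^s)\big)\Big|\le2\sqrt{n_A\Lambda}\qquad\text{for all }A\in\mathcal A,\ j\le N. \tag{6}$$
Return its pattern of nonzero derivatives as $\hat G$. If no member qualifies, return the empty graph.

By Gaussian and Chernoff tail bounds and a union bound, both of the following hold with probability at least $1-2/n$:

- The true $\theta$ satisfies (6) with the smaller right side $\sqrt{2n_A\Lambda}$.
- $nP(A)\le2n_A+8\Lambda$ for every $A\in\mathcal A$.

Some sequence from the list converges to $\theta$ almost everywhere, and so almost surely at every sample point. On the event above, a qualifying member therefore exists almost surely.

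**Step 4: the error.** Work on this event. Apply Step 1 to a true piece and an estimated piece whose graphs differ. Let $A'\in\mathcal A$ be the inner approximation of $A^+$ or of $A^-$. Both $\theta$ and $\hat\theta$ satisfy (6), so
$$n_{A'}\,w/b\le\Big|\sum_{s:X^s\in A'}(\theta_j-\hat\theta_j)(X^s)\Big|\le4\sqrt{n_{A'}\Lambda}.$$
Thus $n_{A'}\le16b^2\Lambda/w^2$, and $P(A')\le C\Lambda/(nw^2)\le Cw$. By Steps 1 and 2, the two pieces overlap with probability at most $Cw$.

There are at most $J^2$ pairs of pieces, so $\operatorname{err}(\hat G)\le Cw$ on this event. Hence
$$\mathbb E\operatorname{err}(\hat G)\le Cw+2L/n\le Cn^{-\beta/(3\beta+d-1)}.\qquad∎$$
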